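\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\s}{\bm{s}}
\newcommand{\oo}{\bm{o}}
\newcommand{\Poi}{\operatorname{Poi}}

\title{When Can Competing Content Creators Match a Central Planner?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recommendation platform cannot tell creators what to produce; it can only pay for what they publish. We compare it with a polynomial-time planner who knows what every creator can make and dictates the output. The platform knows the user model, and its rewards depend only on the currently published content. Losses are fractions of the optimal user welfare, in the worst case over instances and coarse correlated equilibria.

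Consider top-$K$ recommendation under any random utility model with i.i.d.\ zero-mean noise, with single or multiple choices. We show that one explicit rule loses at most six times as much as any such planner, unless $\mathrm P=\mathrm{NP}$: pay each creator her marginal contribution to a bootstrap resample of her rivals. Unconditionally, this rule is within a factor of six of every mechanism that treats users symmetrically. We then determine how far this link between computation and incentives extends. For every user model with diminishing returns, the planner's threshold is a correlation gap $\gamma$, and rewards can hold the loss to $O(\gamma^{1/3})$. The exponent $1/3$ is optimal. Without diminishing returns the link breaks: there are concave user models in which the planner loses almost nothing while every mechanism loses almost everything. Both lower bounds use very large type spaces, built from complexes that arise in hyperbolic group theory.
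\end{abstract}

\section{Introduction}

\begin{quote}
\textit{``\ldots every individual, it is evident, can, in his local situation, judge much better than any statesman or lawgiver can do for him.''}

\hfill --- Adam Smith, \emph{The Wealth of Nations}, 1776.
\end{quote}

The quality of a recommender system is limited by its catalog, and the catalog is chosen by creators who pursue their own rewards. \citet{yao2023a} studied this problem for a platform that shows each user her $K$ most relevant items and pays creators for engagement. When user choices have Gumbel noise of a fixed scale $\beta$, they bounded the Price of Anarchy (PoA) by $1+O(1/\log K)$, and they read this as an invisible hand at work. They asked what happens under other choice models, and under rewards that are not aligned with engagement.

Their bound leaves open whether competition itself is efficient. In their model \emph{every} catalog gives a user utility between $\beta\log K$ and $1+\beta\log K$, so the ratio tends to one whatever the creators do. Once the baseline $\beta\log K$ is subtracted, engagement rewards lose a fraction of the welfare that does not vanish as $K$ grows. So do exposure and marginal-contribution rewards (Proposition~\ref{prop:standard}).

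Some loss is to be expected, because choosing the best catalog is NP-hard. The natural yardstick is therefore a \emph{planner}: a polynomial-time algorithm that reads all the creators' action sets and assigns their actions. Hardness of planning is known to force inefficient equilibria in many settings \citep{rough2014}. We study the converse.
\begin{center}
\emph{If a user model admits good planning, can rewards alone make competition efficient?}
\end{center}

The answer has three regimes. They are expressed through the correlation gap $\gamma$ of the user model. With finitely many relevance types, a planner can achieve loss $\gamma$, and under diminishing returns it is NP-hard to do better.

\begin{center}
\begin{tabular}{|l|l|l|}
\hline
User model & Loss of the best mechanism & \\ \hline
Top-$K$ random utility, i.i.d.\ noise & at most $6\gamma$ & Theorem \ref{thm:boot}\\
Diminishing returns & $O(\gamma^{1/3})$, and $1/3$ is optimal & Theorems \ref{thm:thin}, \ref{thm:cube}\\
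Monotone and concave & can tend to $1$ while $\gamma\to0$ & Theorem \ref{thm:sep}\\ \hline
\end{tabular}
\end{center}

The first row is achieved by the \emph{bootstrap reward}. Users still see the true top-$K$ list. For accounting purposes only, the platform replaces each rival of a creator by a Poisson$(1)$ number of copies, and pays the creator for what she would add to that catalog. The rule has no parameters to tune. It is within a constant factor of the best mechanism that treats users symmetrically, for each $K$ and each noise law separately. In the Gumbel model this determines the best such loss, net of the baseline, up to universal constants (Corollary~\ref{cor:logit}). For fixed $\beta$ it is $\Theta(1/\sqrt K)$.

Our results rest on three assumptions. The platform knows the relevance scores and the user model, but not what creators could have made. Rewards are functions of the current content, so they use neither history nor messages. Creators may reach any coarse correlated equilibrium, as no-regret learners can. All comparisons are between worst-case guarantees for a given user model.

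\section{Related Work}

Creator competition was studied by \citet{bp2018}, \citet{hron2023} and \citet{jag2023}, among others. Following \citet{yao2023a}, \citet{yao2023b} designed rewards under which position-weighted welfare is a potential function, so that the \emph{best} equilibrium is optimal. \citet{yao2024} steer creators by reweighting users. Recent work treats spillovers \citep{ohayon2026} and budgets with private participation costs \citep{ana2026}. We bound the \emph{worst} equilibrium and compare it with the computational limit of the same user model.

The closest results come from utility design. Marginal-contribution rewards secure half of any monotone submodular welfare \citep{vetta2002}. When the value of a resource is a concave function of the \emph{number} of agents using it, \citet{gairing2009} and \citet{chandan2021} obtain $1-1/e$ and $1-c/e$ for coverage and for curvature $c$, respectively. The latter paper also matches the hardness threshold for multi-coverage. \citet{bff2021} found the hardness threshold of every sublinear concave function of a count, and observed that the optimal PoA can fall short of it. Our first theorem bounds this shortfall function by function, and it allows agents of different relevance. In congestion games, \citet{pg2021} reach the hardness threshold using taxes computed from the whole instance, which our platform does not see.

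We borrow several tools. The passage from an inequality between two profiles to all equilibria is the smoothness method of \citet{rough2015}. The correlation gap is due to \citet{adsy2010}. \citet{dry2011} used Poisson rounding and discrete Hessians to obtain concave objectives in auctions. Our second reward rule is a semivalue \citep{dnw1981}, and it has the same form as the local-search potential of \citet{fw2014}, with different weights. Our lower bounds use the complexes of \citet{js2003,js2006}. \citet{brukhim2022} brought these into learning theory, and their work suggested our use of them.

\section{A Model of Content Creator Competition}

We retain the game of \citet{yao2023a}, but let the user model and the rewards vary.
\begin{enumerate}
\item \textbf{Catalogs.} There is a set $\T$ of relevance \emph{types}, such as scores in $(0,1]$, and a null type $0\notin\T$. A \emph{catalog} $S$ is a finite multiset of types, viewed as a vector of counts. We identify $a\in\T$ with its unit vector and $0$ with the zero vector, and write $|x|=\sum_a x_a$.

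\item \textbf{User model.} A nonzero, nondecreasing function $f\ge0$ gives a user's utility from a catalog. We write $\Delta_af(S)=f(S+a)-f(S)$.

\item \textbf{Instances.} There are $m$ users and $n$ creators. Creator $i$ has a finite action set $\mathcal S_i\subseteq(\T\cup\{0\})^m$, where the coordinate $s_{ij}$ of an action is its relevance to user $j$. The welfare of a profile $\s$ is $W(\s)=\sum_jf(\sum_is_{ij})$, and $W^*=\max_{\s}W(\s)$.

\item \textbf{Mechanisms.} A \emph{mechanism} specifies, for all $n$ and $m$, expected rewards $u_i(\s)\in\RR$ as functions of the matrix $(s_{ij})$. They may depend on $f$ and need not be computable, but they may not depend on the action sets. A mechanism is \emph{anonymous} if permuting the users changes no reward. A \emph{reward rule} $r$ defines the anonymous mechanism $u_i(\s)=\sum_jr(s_{ij};\sum_{l\ne i}s_{lj})$.

\item \textbf{Loss.} A distribution over profiles is a coarse correlated equilibrium (CCE) if $\EE u_i(\s)\ge\EE u_i(\s_i',\s_{-i})$ for all $i$ and $\s_i'\in\mathcal S_i$. The \emph{loss} of a mechanism for $f$ is the supremum of $1-\EE W(\s)/W^*$ over instances with $W^*>0$ and their CCEs. Thus the worst PoA is $1/(1-\text{loss})$. A \emph{planner} is a deterministic polynomial-time algorithm that maps instances to profiles. Its loss is defined in the same way.
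\end{enumerate}

\noindent\textbf{Top-$K$ random utility models.}
Let $\T=(0,1]$, and let $a_1\ge\dots\ge a_K$ be the $K$ highest scores in $S$, padded with zeros if necessary. The user values these items at $U_l=a_l+\varepsilon_l$, where the $\varepsilon_l$ are i.i.d.\ with mean zero. With $U_{(1)}\ge\dots\ge U_{(K)}$ the sorted values, her utility is
\begin{equation}\label{eq:rum}
\pi(S)=\EE\sum_{l=1}^Kc_lU_{(l)},\qquad c_1\ge\dots\ge c_K\ge0,\quad c_1>0 .
\end{equation}
The weights $c=(1,0,\dots,0)$ describe a single choice, and other weights describe multiple choices. The baseline $\pi(0)$ is nonnegative by Chebyshev's sum inequality. We call $f=\pi$ the \emph{gross} model and $f=\pi-\pi(0)$ the \emph{net} model. A single choice with Gumbel noise gives the \emph{logit} model $\pi(S)=\beta\log\sum_le^{a_l/\beta}$ of \citet{yao2023a}. For fixed content, no list of $K$ items is better than the top $K$. Our lower bounds for these models therefore also apply to platforms that change the recommendation policy.

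\begin{definition}
A model has \emph{diminishing returns} if $\Delta_a\Delta_bf(S)\le0$ for all $S,a,b$, including $a=b$. It is a model of \emph{concave substitutes} if, in addition, each matrix $(\Delta_a\Delta_bf(S))_{a,b}$ is negative semidefinite on every finite set of types.
\end{definition}

\noindent\textbf{The benchmark.}
An \emph{item} is a random element of $\T\cup\{0\}$ with finitely many values.

\begin{definition}
The \emph{correlation gap} is $\gamma(f)=1-\inf\EE f(X)/\EE f(V)$. Here $V$ ranges over random catalogs with finitely many values and $\EE f(V)>0$, and $X$ ranges over finite sums of independent items with $\EE X=\EE V$.
\end{definition}

\begin{proposition}\label{prop:bench}
\emph{(i)} If $\T$ is finite, a planner with access to the values of $f$ achieves loss at most $\gamma(f)$.
\emph{(ii)} If $f$ has diminishing returns, every planner has loss at least $\gamma(f)$, unless $\mathrm P=\mathrm{NP}$.
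\emph{(iii)} If $f$ has diminishing returns, every anonymous mechanism has loss at least $\gamma(f)$.
\end{proposition}

This proposition adapts the methods of \citet{feige1998} and \citet{bff2021} to several types. We prove it in Appendix~\ref{app:bench} for completeness.

\section{The Price of Anarchy Analysis}

\subsection{Upper and Lower Bounds}

For a finitely supported $x\ge0$, let $\Poi(x)$ be the catalog whose counts are independent Poisson variables with means $x_a$. For a catalog $R$, $\Poi(R)$ is its Poisson bootstrap resample. The \emph{bootstrap reward} is
\begin{equation}\label{eq:boot}
r(a;R)=\EE\big[f(\Poi(R)+a)-f(\Poi(R))\big].
\end{equation}
It is the same rule for the gross and net versions of a model.

\begin{theorem}\label{thm:boot}
Let $f$ be a gross or net top-$K$ random utility model, or any other model of concave substitutes. Put $\gamma=\gamma(f)$ and $\kappa=e(e-1)$. Under the bootstrap reward, every CCE of every instance satisfies
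\[
\EE W(\s)\ \ge\ \frac{1-\gamma}{1+\kappa\gamma}\,W^*\ \ge\ (1-6\gamma)\,W^* .
\]
Hence its loss is at most six times that of any anonymous mechanism and, unless $\mathrm P=\mathrm{NP}$, at most six times that of any planner.
\end{theorem}

Under diminishing returns alone we use a different rule. Let $R^{(t)}$ keep each element of $R$ independently with probability $t$. For $\eta\in(0,1)$, the \emph{thinning reward} is
\begin{equation}\label{eq:thin}
r(a;R)=\EE\,\Delta_af\big(R^{(t)}\big),\qquad t=(1-\eta^2)U,\qquad \Pr[U\le u]=u^{1/\eta}\ \text{ on }[0,1].
\end{equation}

\begin{theorem}\label{thm:thin}
If $f$ has diminishing returns and $\gamma(f)\le\eta^3$, the thinning reward has loss at most $3\eta$.
\end{theorem}

The cube root cannot be improved, even by mechanisms that are not anonymous.

\begin{theorem}\label{thm:cube}
For every $\eta\in(0,1/40]$ there is a model $f$ with finitely many types and diminishing returns such that $\gamma(f)<45\eta^3\log(1/\eta)$, while every mechanism has loss at least $\eta/40$.
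\end{theorem}

If diminishing returns is replaced by ordinary concavity, no bound survives.

\begin{theorem}\label{thm:sep}
For every $\eta\in(0,1/6)$ there is a model $f$ with finitely many types, given by a concave nondecreasing function on $\RR_{\ge0}^{\T}$, such that $\gamma(f)<\eta$, while every mechanism has loss at least $1-6\eta$.
\end{theorem}

In both theorems $f$ is bounded away from zero and, for rational $\eta$, is easy to evaluate to any fixed precision. Proposition~\ref{prop:bench}(i) then gives a planner that meets the stated bound on $\gamma(f)$ on all instances, with any number of creators and users. The bad outcomes are pure Nash equilibria of instances with one user and at most two actions per creator.

\subsection{Implications of the Bounds}

\noindent\textbf{When the invisible hand works.}
Assume $\mathrm P\ne\mathrm{NP}$, and take any sequence of efficiently computable models with finitely many types and diminishing returns. By Proposition~\ref{prop:bench} and Theorem~\ref{thm:thin}, anonymous mechanisms can drive the PoA to one along this sequence \emph{if and only if} planners can drive their approximation ratio to one. By Theorem~\ref{thm:sep}, this equivalence fails without diminishing returns.

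\medskip\noindent\textbf{How good top-$K$ recommendation can be.}
Theorem~\ref{thm:boot} reduces this question to estimating $\gamma$, which involves no game.

\begin{corollary}\label{cor:logit}
In the net logit model, let $b=e^{1/\beta}-1$. The loss of the bootstrap reward and the infimum of the losses of anonymous mechanisms are both
\[
\Theta\Big(\min\Big\{1,\frac bK\Big\}+\frac1{\sqrt K}\Big),
\]
uniformly over $\beta>0$ and $K\ge1$. For gross welfare and fixed $\beta$, the bootstrap reward has PoA $1+O(1/(\sqrt K\log K))$ as $K\to\infty$.
\end{corollary}

The familiar rewards do not become efficient in this sense. \emph{Engagement} pays a creator the gross utility of the users who choose her, \emph{exposure} pays their number, and \emph{marginal contribution} is the rule $r(a;R)=\Delta_af(R)$.

\begin{proposition}\label{prop:standard}
In the net logit model, for every $K$, engagement and exposure rewards have loss at least $1/(2\lceil e^{1/\beta}\rceil+1)$, and marginal contribution has loss at least $1/2$.
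\end{proposition}

All three rules pay nothing to a creator who is outranked by $K$ rivals. The bootstrap reward can pay her, because some of those rivals may be missing from the resample.

\medskip\noindent\textbf{Learning creators, costs and budgets.}
We prove Theorem~\ref{thm:boot} by showing that any two profiles $\s,\oo$ satisfy
\begin{equation}\label{eq:smooth}
\sum_i\big[u_i(\oo_i,\s_{-i})-u_i(\s)\big]\ \ge\ (1-\gamma)W(\oo)-(1+\kappa\gamma)W(\s).
\end{equation}
Averaging \eqref{eq:smooth} over time gives a dynamic guarantee.

\begin{corollary}
In the setting of Theorem~\ref{thm:boot}, suppose each creator has external regret at most $\mathrm{Reg}\ge0$ along the profiles $\s^1,\dots,\s^T$. Then $\frac1T\sum_tW(\s^t)\ge(1-6\gamma)W^*-n\,\mathrm{Reg}/T$.
\end{corollary}

If creators also bear private production costs with total $C(\s)$, then \eqref{eq:smooth} shows that every CCE has $\EE[W-C]\ge\max(W-C)-6\gamma W^*$. The proof also shows that rewards are nonnegative and sum to at most $(1+\kappa\gamma)W(\s)$. It works user by user, so different users may follow different models, with $\gamma$ the largest of their gaps.

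\subsection{Proof Highlights}

Let $F(x)=\EE f(\Poi(x))$. The bootstrap reward is the derivative $\partial_aF(R)$, so it acts as a price for type $a$. Prices support an optimum when the objective is concave. Our first lemma yields concavity of $F$, despite the truncation to $K$ items.

\begin{lemma}\label{lem:rum}
Every gross or net top-$K$ random utility model is a model of concave substitutes.
\end{lemma}

The remaining obstacle is that creators do not face a common price: each one's price is computed with her own item removed. The total discrepancy is governed by
\[
\Lambda(S)=-\sum_aS_a\,\partial_a^2F(S).
\]
The central step bounds this incentive quantity by the computational quantity $\gamma$. It compares one round of resampling with two.

\begin{lemma}\label{lem:lap}
For a model of concave substitutes, $\Lambda(S)\le e\,\gamma(f)F(S)$ for every catalog $S$.
\end{lemma}

For the lower bounds, let the types be the vertices of a finite graph, and think of its cliques as genres. Our user values diversity, measured by the amount of content outside the dominant genre:
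\[
d(x)=\min_{\text{cliques }Q}\ \sum_{a\notin Q}x_a .
\]
This function is concave. In a suitable graph, each creator has an alternative that keeps the catalog within one genre if she moves alone, although the alternatives together are very diverse. No mechanism can favor more than half of these unilateral moves on average. The same graph has no induced $4$-cycle, and this makes planning easy: $d$ can be smoothed with an error that does not depend on the size of the graph.

\begin{lemma}\label{lem:clique}
Suppose the graph has no induced $4$-cycle, and count the empty set as a clique. For $k\ge1$ let $h(x)=-\frac1k\log\Pr[\text{the support of }\Poi(kx)\text{ is a clique}]$. Then $h\ge0$ is smooth, $0\le\partial_ah\le1$, $|\partial_a\partial_bh|\le k$, and
\[
d(x)-\tfrac2k\log(1+k|x|)\ \le\ h(x)\ \le\ d(x).
\]
\end{lemma}

This is a weighted analogue of the result of \citet{farber1989} that such graphs have at most quadratically many maximal cliques. It also explains the exponent $1/3$. A utility that bends over a window of width $\eta$ has curvature of order $1/\eta$. It can absorb a term $\eta h$ with $k\approx\eta^{-2}$ and keep diminishing returns. Competition then loses about $\eta$, while planning loses about $\eta/k\approx\eta^3$.

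\section{Conclusion and Future Work}

Under top-$K$ random utility models with i.i.d.\ noise, a platform that never learns what its creators can make loses only a constant factor more than a planner who dictates their work. Under general diminishing returns the relation weakens to a cube root, and for general concave models it disappears. We leave two questions.

\textbf{Open Question 1:} What is the best constant in Theorem~\ref{thm:boot}? Can a constant factor be achieved by a rule that always admits a pure equilibrium?

\textbf{Open Question 2:} How does the gap between planning and incentives depend on the number of types? The graphs behind Theorems~\ref{thm:cube} and~\ref{thm:sep} are necessarily at least doubly exponential in their clique number \citep{ckv2019}.

\begin{thebibliography}{99}\small
\bibitem[Agrawal et al.(2010)]{adsy2010} S.~Agrawal, Y.~Ding, A.~Saberi, and Y.~Ye. Correlation robust stochastic optimization. \emph{SODA}, 2010.
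\bibitem[Anagnostides et al.(2026)]{ana2026} I.~Anagnostides, K.~Bhawalkar, C.~Liaw, A.~Mehta, R.~Paes Leme, Y.~Teng, G.~Velegkas, and W.~Zheng. Compensation design. arXiv:2607.14438, 2026.
\bibitem[Barman et al.(2021)]{bff2021} S.~Barman, O.~Fawzi, and P.~Ferm\'e. Tight approximation guarantees for concave coverage problems. \emph{STACS}, 2021. Numbering follows arXiv:2010.00970.
\bibitem[Ben-Porat and Tennenholtz(2018)]{bp2018} O.~Ben-Porat and M.~Tennenholtz. A game-theoretic approach to recommendation systems with strategic content providers. \emph{NeurIPS}, 2018.
\bibitem[Brukhim et al.(2022)]{brukhim2022} N.~Brukhim, D.~Carmon, I.~Dinur, S.~Moran, and A.~Yehudayoff. A characterization of multiclass learnability. \emph{FOCS}, 2022.
\bibitem[Chandan et al.(2021)]{chandan2021} R.~Chandan, D.~Paccagnan, and J.~R.~Marden. Tractable mechanisms for computing near-optimal utility functions. \emph{AAMAS}, 2021.
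\bibitem[Constantinescu et al.(2019)]{ckv2019} A.~Constantinescu, T.~Kahle, and M.~Varbaro. Linear syzygies, hyperbolic Coxeter groups and regularity. \emph{Compositio Mathematica}, 2019.
\bibitem[Dubey et al.(1981)]{dnw1981} P.~Dubey, A.~Neyman, and R.~J.~Weber. Value theory without efficiency. \emph{Mathematics of Operations Research}, 1981.
\bibitem[Dughmi et al.(2011)]{dry2011} S.~Dughmi, T.~Roughgarden, and Q.~Yan. From convex optimization to randomized mechanisms: toward optimal combinatorial auctions. \emph{STOC}, 2011.
\bibitem[Farber(1989)]{farber1989} M.~Farber. On diameters and radii of bridged graphs. \emph{Discrete Mathematics}, 1989.
\bibitem[Feige(1998)]{feige1998} U.~Feige. A threshold of $\ln n$ for approximating set cover. \emph{Journal of the ACM}, 1998.
\bibitem[Filmus and Ward(2014)]{fw2014} Y.~Filmus and J.~Ward. Monotone submodular maximization over a matroid via non-oblivious local search. \emph{SIAM Journal on Computing}, 2014.
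\bibitem[Gairing(2009)]{gairing2009} M.~Gairing. Covering games: approximation through non-cooperation. \emph{WINE}, 2009.
\bibitem[Hron et al.(2023)]{hron2023} J.~Hron, K.~Krauth, M.~I.~Jordan, N.~Kilbertus, and S.~Dean. Modeling content creator incentives on algorithm-curated platforms. \emph{ICLR}, 2023.
\bibitem[Jagadeesan et al.(2023)]{jag2023} M.~Jagadeesan, N.~Garg, and J.~Steinhardt. Supply-side equilibria in recommender systems. \emph{NeurIPS}, 2023.
\bibitem[Januszkiewicz and \'Swi\k{a}tkowski(2003)]{js2003} T.~Januszkiewicz and J.~\'Swi\k{a}tkowski. Hyperbolic Coxeter groups of large dimension. \emph{Commentarii Mathematici Helvetici}, 78:555--583, 2003.
\bibitem[Januszkiewicz and \'Swi\k{a}tkowski(2006)]{js2006} T.~Januszkiewicz and J.~\'Swi\k{a}tkowski. Simplicial nonpositive curvature. \emph{Publications Math\'ematiques de l'IH\'ES}, 104:1--85, 2006.
\bibitem[Ohayon et al.(2026)]{ohayon2026} S.~Ohayon, B.~Taitler, and O.~Ben-Porat. Content creation with spillovers: an incentive design approach. arXiv:2603.14372, 2026.
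\bibitem[Paccagnan and Gairing(2021)]{pg2021} D.~Paccagnan and M.~Gairing. In congestion games, taxes achieve optimal approximation. \emph{EC}, 2021.
\bibitem[Roughgarden(2014)]{rough2014} T.~Roughgarden. Barriers to near-optimal equilibria. \emph{FOCS}, 2014.
\bibitem[Roughgarden(2015)]{rough2015} T.~Roughgarden. Intrinsic robustness of the price of anarchy. \emph{Journal of the ACM}, 2015.
\bibitem[Vetta(2002)]{vetta2002} A.~Vetta. Nash equilibria in competitive societies, with applications to facility location, traffic routing and auctions. \emph{FOCS}, 2002.
\bibitem[Yao et al.(2023a)]{yao2023a} F.~Yao, C.~Li, D.~Nekipelov, H.~Wang, and H.~Xu. How bad is top-$K$ recommendation under competing content creators? arXiv:2302.01971, 2023.
\bibitem[Yao et al.(2023b)]{yao2023b} F.~Yao, C.~Li, K.~A.~Sankararaman, Y.~Liao, Y.~Zhu, Q.~Wang, H.~Wang, and H.~Xu. Rethinking incentives in recommender systems: are monotone rewards always beneficial? arXiv:2306.07893, 2023.
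\bibitem[Yao et al.(2024)]{yao2024} F.~Yao, Y.~Liao, M.~Wu, C.~Li, Y.~Zhu, J.~Yang, Q.~Wang, H.~Xu, and H.~Wang. User welfare optimization in recommender systems with competing content creators. arXiv:2404.18319, 2024.
\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm:boot}}

Each argument involves finitely many types, and we restrict all vectors to them. Derivatives and differences in the direction of the null type are zero.

\subsection{Poisson Catalogs}

Let $f$ have diminishing returns. Adding elements one at a time gives
\begin{equation}\label{eq:subadd}
0\le f(R+S)-f(R)\le\sum_aS_a\Delta_af(R).
\end{equation}
So $f$ grows at most linearly, and $F_R(x):=\EE f(R+\Poi(x))$ is smooth. Differentiating the Poisson series gives
\begin{equation}\label{eq:deriv}
\partial_aF_R(x)=\EE\Delta_af(R+\Poi(x)),\qquad \partial_a\partial_bF_R(x)=\EE\Delta_a\Delta_bf(R+\Poi(x)).
\end{equation}
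Thus $\partial_aF$ is nonincreasing in every coordinate. For concave substitutes, every $F_R$ is concave, including $F=F_0$.

\begin{lemma}\label{lem:poi}
Let $f$ have diminishing returns.
\begin{enumerate}
\item[(a)] If $X$ is a finite sum of independent items, then $\EE f(R+X)\ge F_R(\EE X)$.
\item[(b)] If $X_q$ is a sum of $q$ i.i.d.\ items of mean $x/q$, then $\EE f(X_q)\to F(x)$ as $q\to\infty$.
\item[(c)] $1-\gamma(f)=\inf_VF(\EE V)/\EE f(V)$.
\end{enumerate}
In particular, $(1-\gamma(f))f(S)\le F(S)\le f(S)$ for every catalog $S$.
\end{lemma}

\begin{proof}
For an item $\xi$ of mean $p$, \eqref{eq:subadd} gives $\EE f(R+\xi)=f(R)+\sum_ap_a\Delta_af(R)\ge F_R(p)$. Replacing the items one at a time proves (a). In (b), $X_q$ converges in law to $\Poi(x)$ with bounded second moments, and $f$ grows at most linearly. Parts (a) and (b) give (c). For the last claim, take $X=V=S$.
\end{proof}

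\subsection{Proof of Lemma \ref{lem:rum}}

Clearly $\pi$ is nondecreasing. Let $\varphi(j)=c_1+\dots+c_j$, which is concave and nondecreasing, and let $N_t=\#\{l:U_l>t\}$. Then
\[
\sum_lc_lU_{(l)}=\int_{\RR}\big(\varphi(N_t)-\varphi(K)\mathbf 1[t<0]\big)\,dt .
\]
It therefore suffices to show, for each $t$, that $\pi_t(S)=\EE\varphi(N_t)$ has the required second differences. The count $N_t$ is a sum of independent Bernoulli variables with means $q(a_l)$, where $q(a)=\Pr[a+\varepsilon_1>t]$ is nondecreasing.

Let $K\ge2$ and fix $S$. Adding one or two elements leaves $a_1,\dots,a_{K-2}$ in the list. If the other two slots have success probabilities $y$ and $z$, the value of $\pi_t$ is
\[
\psi(y,z)=A+B(y+z)-Cyz .
\]
Here $B=\EE[\varphi(N+1)-\varphi(N)]$ and $B-C=\EE[\varphi(N+2)-\varphi(N+1)]$, where $N$ counts the successes among the first $K-2$ slots. Hence $0\le C\le B$.

Put $u=q(a_K)$, $v=q(a_{K-1})$ and $y_a=\max\{q(a),u\}$. Then $\pi_t(S)=\psi(u,v)$ and $\pi_t(S+a)=\psi(y_a,v)$. Also $\pi_t(S+a+b)$ is $\psi$ evaluated at the two largest of $y_a,y_b,v$. Expanding in the two cases $\min\{y_a,y_b\}\le v$ and $\min\{y_a,y_b\}>v$ gives
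\[
-\Delta_a\Delta_b\pi_t(S)=(B-Cv)\big(\min\{y_a,y_b,v\}-u\big)+C\,(y_a-v)^+(y_b-v)^+ .
\]
Both terms are nonnegative. Both are positive semidefinite in $(a,b)$, because the second has rank at most one and
\[
\min\{y_a,y_b,v\}-u=\int_u^v\mathbf 1[y_a>z]\,\mathbf 1[y_b>z]\,dz .
\]
For $K=1$ the corresponding expression is $c_1(\min\{y_a,y_b\}-u)$, and the same reasoning applies. \qed

\subsection{Proof of Lemma \ref{lem:lap}}

Let $Y\sim\Poi(S)$. Give each element of $Y$ an independent rate-one Poisson process on $[0,1]$. Let the catalog $Z$ contain one copy of that element for each arrival. Given $Y$, we have $Z\sim\Poi(Y)$, so Lemma~\ref{lem:poi} yields
\begin{equation}\label{eq:twice}
\EE f(Z)=\EE F(Y)\ge(1-\gamma)\EE f(Y)=(1-\gamma)F(S).
\end{equation}

We now bound $\EE f(Z)$ from above. For each element with at least one arrival, record its type $a$ and its first arrival time $t$. These pairs form a Poisson process $\Pi$ with intensity $S_ae^{-t}\,dt$ on $\T\times[0,1]$. Define the vectors
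\[
R=\sum_{(a,t)\in\Pi}a,\qquad\lambda=\sum_{(a,t)\in\Pi}(1-t)\,a .
\]
Given $\Pi$, the later arrivals satisfy $Z-R\sim\Poi(\lambda)$. Since $F_R$ is concave,
\begin{equation}\label{eq:tangent}
\EE f(Z)=\EE F_R(\lambda)\le\EE F_R(S/e)+\sum_a\EE\big[(\lambda_a-S_a/e)\,\partial_aF_R(S/e)\big].
\end{equation}
We have $R\sim\Poi((1-1/e)S)$, so the first term on the right is $F(S)$. Next, $\int_0^1(1-t)e^{-t}dt=1/e$. The Mecke formula for Poisson processes therefore gives $\EE[\lambda_ag(R)]=(S_a/e)\,\EE g(R+a)$ for bounded $g$. By \eqref{eq:deriv}, the term indexed by $a$ in \eqref{eq:tangent} equals
\[
\frac{S_a}e\,\EE\big[\partial_aF_{R+a}(S/e)-\partial_aF_R(S/e)\big]=\frac{S_a}e\,\partial_a^2F(S).
\]
Thus $\EE f(Z)\le F(S)-\Lambda(S)/e$. Comparing this with \eqref{eq:twice} proves the lemma. \qed

\subsection{Proof of Theorem \ref{thm:boot}}

By Lemma~\ref{lem:rum} we may assume that $f$ is a model of concave substitutes. Fix profiles $\s,\oo$ and one user. Let $s_i,o_i$ be the types that creator $i$ offers this user, and put $S=\sum_is_i$ and $O=\sum_io_i$. By \eqref{eq:deriv}, $r(a;R)=\partial_aF(R)$. Since these derivatives are nonincreasing,
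\begin{equation}\label{eq:dev}
\sum_ir(o_i;S-s_i)\ge\nabla F(S)\cdot O .
\end{equation}

Let $S_a\ge1$ and $u\in[0,1]$. The catalog $\Poi(S)$ is the sum of $\Poi(S-ua)$ and an independent catalog that is empty with probability $e^{-u}$. Since $-\Delta_a^2f\ge0$, it follows that $-\partial_a^2F(S-ua)\le-e^u\partial_a^2F(S)$. Integrating over $u$ gives
\[
\partial_aF(S-a)\le\partial_aF(S)-(e-1)\partial_a^2F(S).
\]
Summing over creators and applying Lemma~\ref{lem:lap},
\begin{equation}\label{eq:pay}
\sum_ir(s_i;S-s_i)\le\nabla F(S)\cdot S+(e-1)\Lambda(S)\le\nabla F(S)\cdot S+\kappa\gamma F(S).
\end{equation}
Concavity gives $\nabla F(S)\cdot(O-S)\ge F(O)-F(S)$. Subtracting \eqref{eq:pay} from \eqref{eq:dev} and using Lemma~\ref{lem:poi}, we get
\[
\sum_i\big[r(o_i;S-s_i)-r(s_i;S-s_i)\big]\ge F(O)-(1+\kappa\gamma)F(S)\ge(1-\gamma)f(O)-(1+\kappa\gamma)f(S).
\]
Summing over users proves \eqref{eq:smooth}. If $\oo$ is optimal and $\s$ is drawn from a CCE, the left side of \eqref{eq:smooth} has nonpositive expectation. This gives the welfare bound, since $1+\kappa<6$. The two comparisons follow from Proposition~\ref{prop:bench}.

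Finally, concavity gives $\nabla F(S)\cdot S\le F(S)-F(0)\le f(S)$. So \eqref{eq:pay} also bounds the total reward by $(1+\kappa\gamma)W(\s)$. \qed

\section{Proof of Theorem \ref{thm:thin}}

Put $\delta=\eta^2$ and $\rho=1-\delta$. Fix one user, with $s_i,o_i,S,O$ as above. Let $H(t)=\EE f(S^{(t)})$. Then
\[
H'(t)=\sum_i\EE\Delta_{s_i}f\big((S-s_i)^{(t)}\big).
\]
So $H$ is nonnegative, nondecreasing and concave, and $H(1)=f(S)$. The density of $\rho U$ is at most $\rho^{-1/\eta}$ times that of $U$, and $\rho^{1/\eta}\ge1-\eta$ by Bernoulli's inequality. Hence
\begin{equation}\label{eq:thinpay}
\sum_ir(s_i;S-s_i)=\EE H'(\rho U)\le\frac{\EE H'(U)}{1-\eta}.
\end{equation}

Now fix $U=u$ and $t=\rho u$. Diminishing returns, \eqref{eq:subadd} and Lemma~\ref{lem:poi}(a) give, in turn,
\begin{align*}
\sum_i\EE\Delta_{o_i}f\big((S-s_i)^{(t)}\big)&\ge\sum_i\EE\Delta_{o_i}f\big(S^{(t)}\big)\\
&\ge\frac{\EE f\big(S^{(t)}+\Poi(\delta O)\big)-H(t)}\delta\ \ge\ \frac{F(tS+\delta O)-H(t)}\delta .
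\end{align*}
Let $V$ equal $O$ with probability $\delta$ and $S^{(u)}$ otherwise. Its mean is $tS+\delta O$, so Lemma~\ref{lem:poi}(c) gives
\[
F(tS+\delta O)\ge(1-\eta^3)\big(\delta f(O)+\rho H(u)\big).
\]
Concavity gives $H(t)\le H(u)-\delta uH'(u)$. Substituting both bounds and averaging over $U$,
\begin{equation}\label{eq:thindev}
\sum_ir(o_i;S-s_i)\ge(1-\eta^3)f(O)-\eta f(S)-\EE\big[H(U)-UH'(U)\big].
\end{equation}
We have $H(U)\le f(S)$, $H'(U)\le f(S)/U$ and $\EE[1/U]=1/(1-\eta)$. Therefore
\[
\EE\Big[H(U)+\Big(\frac1{1-\eta}-U\Big)H'(U)\Big]\le\frac{f(S)}{(1-\eta)^2}.
\]
Subtract \eqref{eq:thinpay} from \eqref{eq:thindev} and sum over users. Since $\eta+(1-\eta)^{-2}\le(1-\eta)^{-3}$,
\[
\sum_i\big[u_i(\oo_i,\s_{-i})-u_i(\s)\big]\ge(1-\eta^3)W(\oo)-(1-\eta)^{-3}W(\s).
\]
Every CCE thus has $\EE W/W^*\ge(1-\eta^3)(1-\eta)^3\ge(1-\eta)^3-\eta^3\ge1-3\eta$. \qed

\section{Proofs of Theorems \ref{thm:cube} and \ref{thm:sep}}

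Finite flag-no-square pseudomanifolds exist in every dimension. We use this theorem in the following form, which describes their $1$-skeletons.

\begin{fact}[\citealp{js2003,js2006}]
For every $N\ge2$ there is a finite graph $G_N$ with clique number $N$ and no induced $4$-cycle, in which any $N-1$ vertices of an $N$-clique lie in exactly two $N$-cliques.
\end{fact}

\subsection{An Equilibrium That No Mechanism Avoids}

\begin{lemma}\label{lem:flip}
Let $\T$ be the vertex set of $G_N$. Every mechanism has an instance with one user, $N$ creators and at most two actions per creator, with the following properties. Some pure Nash equilibrium has a catalog $S$ with $|S|=N$ and $d(S/N)=0$. Some feasible profile has a catalog $O$ with $|O|=N$ and $d(O/N)\ge\frac12-\frac1N$.
\end{lemma}

\begin{proof}
With one user, actions are types. For an ordered $N$-clique $\s$, let $o_i\ne s_i$ be the other vertex that completes $\s_{-i}$ to an $N$-clique. The map $\s\mapsto(o_i,\s_{-i})$ is an involution on ordered $N$-cliques. So $u_i(\s)\ge u_i(o_i,\s_{-i})$ holds for at least half of them. By averaging, some $\s$ satisfies this inequality for all $i$ in a set $I$ with $|I|\ge N/2$. Give creator $i$ the action set $\{s_i,o_i\}$ if $i\in I$, and $\{s_i\}$ otherwise. Then $\s$ is an equilibrium, and its catalog is a clique.

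The vertices $o_i$ and $s_i$ are not adjacent, since there is no $(N+1)$-clique. For $j\ne i$, the vertex $o_j$ is adjacent to $s_i$, so $o_j\ne o_i$. If $o_i$ and $o_j$ were adjacent, then $s_i,s_j,o_i,o_j$ would form an induced $4$-cycle. Hence a clique contains at most one of the $o_i$. When all creators in $I$ switch, the resulting catalog has $d(O)\ge|I|-1$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:clique}}

Let $Z(x)=\sum_M\prod_ax_a^{M_a}/M_a!$, where $M$ ranges over catalogs supported on a clique. Then $h(x)=|x|-\frac1k\log Z(kx)$. Draw $M$ with probability proportional to its term in $Z$. Call a set of vertices \emph{addable} if its union with the support of $M$ is a clique. Termwise differentiation gives
\[
\partial_aZ/Z=\Pr[\{a\}\text{ is addable}],\qquad\partial_a\partial_bZ/Z=\Pr[\{a,b\}\text{ is addable}].
\]
Both lie in $[0,1]$, which proves the bounds on the derivatives of $h$.

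Let $w=|x|-d(x)$ be the largest weight of a clique. It remains to prove
\begin{equation}\label{eq:Z}
e^{w}\le Z(x)\le(1+|x|)^2e^{w},
\end{equation}
which we then apply at $kx$. The catalogs supported in a given clique $Q$ contribute $\exp(\sum_{a\in Q}x_a)$ to $Z(x)$. This gives the lower bound. It also shows that $y(t)=\log Z(tx)-tw$ is bounded on $[0,\infty)$, since there are finitely many cliques. Note that $y(0)=0$.

Draw $M$ at the point $tx$, and let $A=\sum_ax_a\mathbf 1[\{a\}\text{ is addable}]$. Then
\[
y''(t)=\operatorname{Var}(A)-\sum_{(a,b)}x_ax_b\Pr[\{a\}\text{ and }\{b\}\text{ are each addable}],
\]
where the sum is over ordered pairs of distinct nonadjacent vertices. On the displayed event, $M$ is supported in the common neighborhood of $a$ and $b$. That set is a clique, because there is no induced $4$-cycle. So each probability is at most $e^{tw}/Z(tx)=e^{-y(t)}$, and
\[
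y''\ge-|x|^2e^{-y}.
\]
It follows that $E=\frac12(y')^2-|x|^2e^{-y}$ is nondecreasing on any interval where $y'>0$.

Suppose $y'(t)>0$, and take the maximal interval $[t,t_1)$ on which $y'>0$. The infimum of $y'$ on this interval is zero. This holds by continuity if $t_1<\infty$, and by the boundedness of $y$ otherwise. For every $t'$ in the interval, $E(t)\le E(t')\le\frac12y'(t')^2$. Hence $E(t)\le0$. We conclude that $y'\le\sqrt2\,|x|e^{-y/2}$ everywhere, so $(e^{y/2})'\le|x|$. Integrating over $[0,1]$ proves \eqref{eq:Z}. \qed

\subsection{Bounding the Correlation Gap}

\begin{lemma}\label{lem:round}
Let $\Psi(r,y)$ be smooth, concave and nondecreasing on $\RR_{\ge0}^2$, with bounded first and second derivatives. Assume $\Psi(0,0)>0$ and $\lim_{r\to\infty}\Psi(r,0)=\sup\Psi<\infty$. Fix $k\ge1$ and put
\[
\mathrm{err}=\sup_{r,y\ge0}\ \partial_y\Psi(r,y)\cdot\tfrac2k\log(1+kr).
\]
On the vertices of $G_N$, let $\Phi(x)=\Psi(|x|,h(x))$ and $\bar\Phi(x)=\Psi(|x|,d(x))$. Let $f(S)$ be either $\Phi(S/N)$ or $\bar\Phi(S/N)$. Then $\gamma(f)\le(\mathrm{err}+o(1))/\Psi(0,0)$ as $N\to\infty$.
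\end{lemma}

\begin{proof}
Both $\Phi$ and $\bar\Phi$ are nondecreasing, and $\bar\Phi$ is concave. By Lemma~\ref{lem:clique}, $\Phi\le\bar\Phi\le\Phi+\mathrm{err}$. Moreover $|\partial_a\partial_b\Phi|\le D$ for a constant $D$ that depends only on $\Psi$ and $k$.

Let $X=\sum_i\xi_i$ be a sum of independent items with means $p_i$, and let $\EE X=\EE V=Nx$. We have $\EE\|\xi_i-p_i\|_1^2\le4|p_i|$. Replace the items by their means one at a time. In each Taylor expansion the linear term has mean zero, so
\begin{equation}\label{eq:taylor}
\EE f(X)\ge\EE\Phi(X/N)\ge\Phi(x)-\frac D{2N^2}\sum_i4|p_i|=\Phi(x)-\frac{2D|x|}N .
\end{equation}
Suppose $|x|\le\sqrt N$. Jensen's inequality gives $\EE f(V)\le\bar\Phi(x)$, so $\EE f(V)-\EE f(X)\le\mathrm{err}+2D/\sqrt N$.

Suppose instead $|x|>\sqrt N$. Keep each item independently with probability $\sqrt N/|x|$, and apply \eqref{eq:taylor} to the remaining catalog. By monotonicity,
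\[
\EE f(X)\ge\Psi(\sqrt N,0)-2D/\sqrt N=\sup\Psi-o(1)\ge\EE f(V)-o(1).
\]
In both cases, divide by $\EE f(V)\ge\Psi(0,0)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:cube}}

Take $k=1/(4\eta^2)\ge400$ and $f(S)=\Phi(S/N)$, with
\[
\Psi(r,y)=3-\eta\log\Big(e^{-(2r-1)/\eta}+e^{-(r+\eta y)/\eta}+e^{-1/\eta}\Big).
\]
Up to the constant $3$, this is a soft minimum of three nondecreasing affine functions. It satisfies the hypotheses of Lemma~\ref{lem:round}, with $1\le\Psi\le4$. Let $p_1,p_2,p_3$ be the three exponentials, normalized to sum to one. With $z=(r-1)/\eta$,
\[
p_2=\frac{e^{-y}}{e^{-z}+e^{-y}+e^z}\le\min\{1/3,\ e^{1-r}\}.
\]

\emph{Diminishing returns.} Write $\psi_1=2|x|-1$, $\psi_2=|x|+\eta h(x)$ and $\psi_3=1$. Differentiating twice,
\[
\partial_a\partial_b\Phi=p_2\,\eta\,\partial_a\partial_bh-\frac1\eta\sum_{l<l'}p_lp_{l'}\,\partial_a(\psi_l-\psi_{l'})\,\partial_b(\psi_l-\psi_{l'}).
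\]
For $l<l'$, every partial derivative of $\psi_l-\psi_{l'}$ is at least $1-\eta\ge\frac34$. The sum is therefore at least $\frac9{16}p_2(1-p_2)\ge\frac38p_2$. Hence
\[
\partial_a\partial_b\Phi\le p_2\Big(\eta k-\frac3{8\eta}\Big)\le0 .
\]
Integrating twice shows that $f$ has diminishing returns.

\emph{Correlation gap.} We have $\partial_y\Psi=\eta p_2\le\eta e^{1-r}$ and $\log(1+kr)\le\log k+r$. So
\[
\mathrm{err}\le\frac{2\eta}k(e\log k+1)\le16e\,\eta^3\log(1/\eta).
\]
Since $16e<44$, Lemma~\ref{lem:round} gives $\gamma(f)<45\eta^3\log(1/\eta)$ for a large enough $N\ge20$.

\emph{Loss.} Take $S$ and $O$ from Lemma~\ref{lem:flip}. By Lemma~\ref{lem:clique}, $h(S/N)=0$ and
\[
h(O/N)\ge0.45-\tfrac2k\log(1+k)\ge0.42>\log\tfrac32 .
\]
Since $\Psi(1,y)=4-\eta\log(2+e^{-y})$, we get $f(O)-f(S)\ge\eta\log\frac98$. As $W^*\le4$, the loss is at least $\frac\eta4\log\frac98\ge\eta/40$. \qed

\subsection{Proof of Theorem \ref{thm:sep}}

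Take $\Psi(r,y)=\eta+1-e^{-\eta r-y}$ and $f(S)=\bar\Phi(S/N)$, which is concave and nondecreasing. The hypotheses of Lemma~\ref{lem:round} hold, with $\Psi(0,0)=\eta$ and
\[
\mathrm{err}\le\sup_r\,e^{-\eta r}\cdot\tfrac2k(\log k+r)\le\tfrac2k(\log k+1/\eta).
\]
Choose $k$ so that $\mathrm{err}<\eta^2$, and then $N\ge20$ so that $\gamma(f)<\eta$. The catalogs of Lemma~\ref{lem:flip} satisfy $f(S)=\eta+1-e^{-\eta}\le2\eta$ and $f(O)\ge1-e^{-0.45}>1/3$. The loss is thus at least $1-6\eta$. \qed

\section{Proof of Proposition \ref{prop:bench}}\label{app:bench}

\noindent\textbf{Part (i).}
Consider the following linear program. It chooses a mixed action for each creator and, for each user $j$, the law of a catalog $V_j$ with at most $n$ elements. It requires $\EE V_j=\sum_i\EE s_{ij}$ and maximizes $\sum_j\EE f(V_j)$. There are at most $(n+1)^{|\T|}$ such catalogs, so the program has polynomial size. Its value is at least $W^*$.

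If the creators draw their actions independently, the definition of $\gamma$ gives expected welfare at least $(1-\gamma)W^*$. The law of each user's catalog can be computed by dynamic programming. The method of conditional expectations then makes the rounding deterministic.

\medskip\noindent\textbf{A gadget for parts (ii) and (iii).}
Fix $\alpha>1-\gamma$. By Lemma~\ref{lem:poi}, there are $V$ and $q\ge2$ with $|V|\le q$ always and $\EE f(X_q)<\alpha\,\EE f(V)$. Here $X_q$ is a sum of $q$ i.i.d.\ items of mean $\EE V/q$. By continuity we may assume that $V$ has rational probabilities.

Draw $V$, place its elements in uniformly random distinct positions of a vector $\omega$ of length $q$, and fill the other positions with the null type. Then $\omega$ is uniform on a finite list $\Omega$, with repetitions allowed. The sum of its coordinates has the law of $V$. If each coordinate is taken from its own independent copy of $\omega$, the sum has the law of $X_q$.

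\medskip\noindent\textbf{Part (ii).}
We use Proposition 3.2 of \citet{bff2021}. For every $q\ge2$ and $\delta>0$, there is a constant $L'$ for which the following problem is NP-hard. The input is a $q$-uniform hypergraph with maps $\pi_{e,v}:[L]\to[L']$ for $v\in e$, which project the labels of the vertices. One must distinguish two cases:
\begin{itemize}
\item[] \emph{Yes:} under some labeling, all $q$ projected labels agree on every edge.
\item[] \emph{No:} under every labeling, at most a $\delta$ fraction of the edges have two equal projected labels.
\end{itemize}
Make each vertex a creator and each label an action. The users are the tuples $(e,\omega^1,\dots,\omega^{L'})$, where $e$ is an edge and each $\omega^l\in\Omega$. If $v$ is the $i$th vertex of $e$, its label $l$ offers this user the type $\omega_i^{\pi_{e,v}(l)}$. Vertices outside $e$ offer the null type.

In the Yes case, the optimal welfare per user is at least $\EE f(V)$. An edge whose projected labels are all distinct has average welfare $\EE f(X_q)$. Every user's utility is at most a constant $B$ that depends only on $f$ and $\Omega$. Choose $\delta$ with $\EE f(X_q)+\delta B<\alpha\,\EE f(V)$. In the Yes case, a planner with ratio $\alpha$ must return a labeling in which more than a $\delta$ fraction of the edges have two equal projected labels. Checking this distinguishes the two cases.

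\medskip\noindent\textbf{Part (iii).}
Take $q$ creators and the users $(\omega^0,\dots,\omega^q)\in\Omega^{q+1}$. Creator $i$ has a \emph{solo} action, which offers the type $\omega_i^i$, and a \emph{joint} action, which offers $\omega_i^0$. Start from the all-solo profile. A switch by creator $i$ has the same effect as the permutation of users that exchanges $\omega^0$ and $\omega^i$. So this profile is an equilibrium of every anonymous mechanism. Its welfare per user is $\EE f(X_q)$, while that of the all-joint profile is $\EE f(V)$. Letting $\alpha\downarrow1-\gamma$ completes the proof. \qed

\section{Proofs of Corollary \ref{cor:logit} and Proposition \ref{prop:standard}}

\begin{proof}[Proof of Corollary \ref{cor:logit}]
Give a score $a$ the weight $w_a=e^{a/\beta}-1\le b$, and let $\ell(y)=\log(1+y/K)$. Up to the factor $\beta$, which we drop, the net model is $\ell$ applied to the sum of the $K$ largest weights. By Theorem~\ref{thm:boot} and Proposition~\ref{prop:bench}(iii), it suffices to estimate $\gamma$.

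\emph{Upper bound.} Given $V$ with $\EE f(V)>0$, let $x\le\EE V$ be the mean of its top-$K$ part. Put $z=\sum_ax_aw_a$. Then $|x|\le K$, $\EE f(V)\le\ell(z)$ and $F(\EE V)\ge F(x)$.

Let $N$ and $Y$ be the size and the total weight of $\Poi(x)$. The $K$ largest weights sum to at least $\theta Y$, where $\theta=K/\max\{N,K\}$. We have $\ell(\theta Y)\ge\theta\ell(Y)$ and $1-\theta\le(N-K)^+/K$. Therefore
\[
F(x)\ge\EE\ell(Y)-\tfrac1K\EE\big[(N-K)^+\ell(Y)\big].
\]
We bound both terms using the identity $\EE[Yg(N,Y)]=\sum_ax_aw_a\EE g(N+1,Y+w_a)$. The tangent to $\ell$ at $z$ gives $\ell(Y)\le\ell(z)(1-c+cY/z)$ for some $c\in[0,1]$. Hence
\[
\EE\big[(N-K)^+\ell(Y)\big]\le\ell(z)\,\EE(N+1-K)^+\le(1+\sqrt K)\,\ell(z).
\]
Also, since $\log u\le u-1$,
\[
\ell(z)-\EE\ell(Y)\le\EE\frac{z-Y}{K+Y}=\sum_ax_aw_a\,\EE\frac{w_a}{(K+Y)(K+Y+w_a)}\le\frac bK\,\EE\frac Y{K+Y}\le\frac bK\,\ell(z).
\]
By Lemma~\ref{lem:poi}(c), $\gamma\le b/K+2/\sqrt K$. Trivially, $\gamma\le1$.

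\emph{Lower bound.} Let $V$ consist of $K$ copies of a score $a$, and let $a\to0$. Then $F(V)/f(V)\to\EE\min\{N,K\}/K$, where $N$ is Poisson with mean $K$. So $\gamma\ge K^Ke^{-K}/K!\ge1/(e\sqrt K)$.

Next, let $V$ be one element of score $1$. Its resample has $j$ copies, worth at most $\ell(jb)\le j\ell(b)$. Here $j$ has mean one and equals $2$ with probability $1/(2e)$. So
\[
\gamma\ge\frac1{2e}\Big(2-\frac{\log(1+2b/K)}{\log(1+b/K)}\Big)=\Omega(\min\{1,b/K\}).
\]

\emph{Gross welfare.} In the original units, the net optimum is at most $m$ and the baseline is $m\beta\log K$. The gross loss is therefore at most $6\gamma/(1+\beta\log K)$, with $\gamma$ the gap of the net model.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:standard}]
The first instance is a variant of the lower-bound construction of \citet{yao2023a}. There are $M=2\lceil e^{1/\beta}\rceil$ users who like topic A and one who likes topic B. Each of $2K$ creators picks a topic, scoring $1$ with its users and $0$ with the others. Ties in the ranking are broken uniformly.

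If all creators pick A, each has exposure at least $M/(2K)\ge e^{1/\beta}/K$ from the users of A. A creator who deviates is shown only to the user of B, who chooses her with probability $e^{1/\beta}/(e^{1/\beta}+K-1)\le e^{1/\beta}/K$. Engagement multiplies these exposures by the user's gross utility \citep[Lemma 1]{yao2023a}. That utility is $1+\beta\log K$ for the users of A, and no larger for the user of B. So the profile is an equilibrium under both rewards. Its net welfare is $M$, while an even split yields $M+1$.

For marginal contribution, let $M+1$ users like A and $M$ users like B, where $M$ is now arbitrary. Content scores $a$ with the users of its topic and $0$ with the others. There are $K$ creators who choose between A and B, and $K$ more who choose between A and null content. Let the first group pick A and the second pick null.

The second group gains nothing by switching. Let $g(j)$ be the net utility from $j$ elements of score $a$. A member of the first group earns $(M+1)(g(K)-g(K-1))$, and she would earn $Mg(1)$ on B. The ratio of these tends to $(M+1)/M$ as $a\to0$, so the profile is an equilibrium for small $a$. Its welfare is a fraction $(M+1)/(2M+1)$ of the optimum. Let $M\to\infty$.
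\end{proof}

\end{document}
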